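# One additional constraint can square the arithmetic complexity of a linear program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jüttner proved that if a linear program is solved in time $T$ with $q$ comparisons by an algorithm that is linear in the objective, then one additional constraint can be handled in time $O(Tq)$. We show that this bound is optimal among all algorithms that use the four arithmetic operations, comparisons and coin tosses. They need not be linear, and they need not call the basic algorithm.

Two examples are given. The first is a polyhedron in $\mathbb R^{n+2}$, generated by vectors of polynomial bit length, over which one can optimize in time $O(n)$ using a table of exponential size. After one constraint is added, $\Omega(n^2)$ steps are needed, even with unlimited preprocessing. The second is an explicit family of polygons whose $O(q)$ real parameters belong to the input. In the unit-cost model it gives the lower bound $\Omega(Tq)$ for all large $q$ and all $T\ge q$.

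## 1 Introduction

A budget constraint is usually added to a well-solved optimization problem by means of a Lagrange multiplier. Megiddo's parametric search [10] finds the right multiplier by simulating the basic algorithm on it, and settles each comparison with a further run of that algorithm. This requires the basic algorithm to be *linear* in the sense recalled in Section 2.

Norton, Plotkin and Tardos [14] extended the method to any fixed number $k$ of additional variables or constraints, with running time $O(Tq^{k+1})$. Jüttner removed one factor $q$. Applied to the dual program, his Theorem 3.1 reads as follows.

**Theorem 1.1** [9]. *Let an algorithm, linear in $a$, solve $\max\{ax:x\in P\}$ over a polyhedron $P$ for every $a$, in time $T$ and with at most $q$ comparisons. For fixed $k$, the same problem with $k$ additional linear constraints is solvable in time $O(Tq^k)$.*

The overhead can be reduced when the basic algorithm has a parallel structure [11, 4, 1]. It is natural to ask whether some other method, free to inspect the data and to ignore the basic algorithm, always beats $O(Tq)$ for one constraint.

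The usual lower bounds for polyhedra do not answer this. Yao and Rivest [15] bound the number of linear tests from below by the logarithm of the number of faces, and related bounds hold for algebraic and randomized trees [8, 7]. But intersecting a polyhedron with a half-space at most doubles its number of faces. The lower bounds of Doron-Arad, Kulik and Shachnai [6] for one linear constraint concern integral solutions, rather than the linear program.

We prove that $O(Tq)$ cannot be improved. Our model is the randomized algebraic computation tree. It allows $+,-,\times,/$, sign tests, coin tosses and arbitrary real constants, but no rounding or root extraction.

**Theorem 1.2.** *For every large $n$ there is a polyhedron $P\subseteq\mathbb R^{n+2}$, generated by points and directions whose coordinates have $O(n^7)$ bits, with the following properties.*

1. *An algorithm that is linear in $a$, and has random access to a table of $O(n2^n)$ numbers, solves $\max\{ax:x\in P\}$ for every $a$ in time $O(n)$.*
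2. *Every randomized computation tree that, given $a$, finds an optimal solution of $\max\{ax:x\in P,\ x_{n+2}\le0\}$ whenever one exists has depth at least $n^2/30$.*

Here $T$ and $q$ are $O(n)$, so Theorem 1.1 gives the matching bound $O(n^2)$. The tree may depend on $P$ in any way, so the lower bound survives arbitrary preprocessing.

The second example needs no table and covers every ratio of $T$ to $q$. Its basic algorithm uses repeated squaring, so it relies on unit-cost arithmetic.

**Theorem 1.3.** *For every large $q$ and every $T\ge q$ there is an explicit family of polygons $P\subseteq\mathbb R^2$, described by $O(q)$ real parameters, with the following properties.*

1. *One algorithm, linear in $a$, takes the parameters and $a$ and solves $\max\{ax:x\in P\}$ in at most $T$ unit-cost steps with at most $q$ comparisons.*
2. *Every randomized computation tree that takes the parameters and $b$ and computes $\max\{x_1+4x_2:x\in P,\ x_2\le b\}$, whenever this is feasible, has depth $\Omega(Tq)$.*

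Both lower bounds also hold for finding the optimal multiplier, that is, the additional variable of the dual program. For $k\ge2$ they remain valid but do not match Theorem 1.1.

In both examples the input hides a binary word. A correct guess of the word can be verified in time $O(T)$, so no single run is forced to be long by what it has to certify. We therefore merge the computations made for many possible continuations of a prefix, and prove that the merged computation is large. Section 2 turns such a statement into a bound on the depth. Sections 3 and 4 give the examples.

Several ingredients are classical. Counting the real parameters of a program goes back to Motzkin and Belaga (see [3]). The count of grid cubes in Claim 3.3 is Vitushkin's argument (see [16]). Convex functions built from nested levels of rapidly decreasing weight occur in the work of Nemirovsky and Yudin [13]. Section 4 uses Ben-Or's component count [2] and exponential degree as in Cucker [5]. Like Grigoriev [7], it studies a product of test polynomials.

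## 2 Linear algorithms and computation trees

Following [9], an algorithm is **linear in** $a$ if numbers depending on $a$ are only copied, added, compared, or multiplied by numbers from the ordinary memory. The ordinary memory learns about $a$ only through the outcomes of comparisons.

A **computation tree** has three kinds of inner nodes. A node may introduce a real constant, apply one of $+,-,\times,/$ to inputs or earlier values, or branch on the sign of such a value. A leaf names the output values. Division by zero never occurs on a valid input.

A **randomized** tree may also have nodes that toss a fair coin. It must be correct with probability at least $2/3$ on each valid input. An algorithm using these operations unfolds into a tree, provided its addresses depend on the input only through its tests. Entries read from precomputed tables become constants.

A **program** is a sequence of steps, each of which introduces a real constant or applies $+,-,\times$ to variables, earlier results or the number $1$.

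Write each value in a tree as a numerator and a denominator, using the usual rules for fractions. This takes at most four program steps per node. For a test node $v$, let $p_v$ be the product of the numerator and denominator of the tested value. On inputs reaching $v$, the outcome is the sign of $p_v$. In a tree of depth $D$ we have $\deg p_v\le2^{D+1}$.

We use the following case of Milnor's theorem.

**Theorem 2.1** [12]. *The real solution set of a system of equations of degree at most two in $N$ variables has at most $3^N$ connected components.*

A **word** is a sequence of letters $\pm1$. We write $|\pi|$ for the length of $\pi$ and $\pi|i$ for its prefix of length $i$. Every word counts as an extension of itself.

Consider a deterministic tree and inputs $a_\sigma$ indexed by the words of length $m$. For $|\pi|\le m$, let $v(\pi)$ be the last node visited by all $a_\sigma$ with $\sigma$ extending $\pi$. This node is a leaf or a test. In the latter case we call $\pi$ **split**.

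Put $r=\lceil\log_2m\rceil$. For $|\rho|\le m-r$, let $S(\rho)$ be the set of split words of length $|\rho|+r$ that extend $\rho$. Let $U(\rho)$ be the number of nodes that are proper ancestors of some $v(\pi)$ with $\pi\in S(\rho)$. All the polynomials $p_{v(\pi)}$, $\pi\in S(\rho)$, are computed by one program with at most $4U(\rho)+|S(\rho)|$ steps and at most $U(\rho)$ constants.

**Lemma 2.2.** *Suppose that some set of at least $\frac23 2^m$ of the inputs $a_\sigma$ reach pairwise different leaves. Let $H\ge0$, and suppose that for all $\rho$*

$$U(\rho)\ge H\,\bigl(|S(\rho)|-2^{r-1}\bigr). \tag{1}$$

*Then the depth $D$ of the tree is at least $H(m-r-2)/26$.*

*Proof.* Let $r\le i\le m-3$. A word of length $i$ that is not split has at least eight extensions of length $m$, and at most one of them belongs to the given set. Hence at most a fraction $\frac13\cdot\frac87$ of the words of length $i$ are not split, and at least $13/21$ of them are split.

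Let $d(\pi)$ be the depth of $v(\pi)$, and let $d_l$ be its average over the words of length $l$. If $\pi'$ is $\pi$ without its last letter, then $v(\pi')$ lies on the path to $v(\pi)$. Thus $0\le d_0\le\dots\le d_m\le D$.

For $|\rho|=i-r$ we have
$$U(\rho)\le D+\sum_\pi\bigl(d(\pi)-d(\pi')\bigr),$$
where $\pi$ runs over the proper extensions of $\rho$ of length at most $i$. Average over $\rho$, divide by $2^r$ and use (1). This gives

$$\Bigl(\frac{13}{21}-\frac12\Bigr)H\le \frac D{2^r}+\sum_{l=i-r+1}^{i}2^{\,l-i}(d_l-d_{l-1}).$$

Now sum over $i$. Each difference $d_l-d_{l-1}$ gets a total coefficient below $2$, and $m\le2^r$. Therefore $\frac5{42}H(m-r-2)\le3D$. □

## 3 A fixed polyhedron

In this section we prove Theorem 1.2. Words have length at most $m=n$. Put

$$\Gamma=2^{n^5},\qquad \varepsilon=\Gamma^{-2},\qquad \kappa=\varepsilon^{n+1},\qquad\eta=\varepsilon^{2n+2}.$$

Let $\Lambda=\{1+j/\Gamma: j=0,\dots,\Gamma-1\}$. For every word $\pi$ of length less than $n$ take a vector $\delta_\pi\in\Lambda^n$, to be chosen in Claim 3.3. Define $w_\pi\in\mathbb R^n$ and $y_\pi\in\mathbb R$ to be zero for the empty word. For a word $\pi s$ of length $i$ with last letter $s$, set

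$$w_{\pi s}=w_\pi+s\varepsilon^i\delta_\pi,\qquad y_{\pi s}=y_\pi+s\varepsilon^i .$$

Write an objective as $a=(u,z,y)\in\mathbb R^n\times\mathbb R\times\mathbb R$, and let $e=u_1+\dots+u_n$. We define the following linear forms in $a$, where $L$ is zero for the empty word and again $i=|\pi s|$:

$$\begin{aligned}
R_\pi&=z-w_\pi u, & L_{\pi s}&=L_\pi+\eta^i sR_\pi,\\
B_{\pi s}&=\tfrac12\varepsilon^ie-s(y-y_\pi e),\qquad & G_{\pi s}&=L_{\pi s}+\eta^i\kappa B_{\pi s}.
\end{aligned}$$

The **pieces** are the forms $G_\pi$ with $1\le|\pi|\le n$ and the forms $L_\sigma$ with $|\sigma|=n$. We identify a form with its coefficient vector. Let

$$C=\{a:\ u\ge0,\ |z|\le e,\ |y|\le e\},$$
$$P=\operatorname{conv}(\text{pieces})+\{x: ax\le0\text{ for all }a\in C\}.$$

If $a\notin C$, a violated inequality of $C$ gives an unbounded direction. If $a\in C$, a largest piece is an optimal solution. In that case $e=0$ forces $a=0$, so we assume $e=1$. The algorithm does not divide by $e$, but multiplies its thresholds by $e$.

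Read a word $\tau$ of length $n$ from $y$: put $\tau_i=+1$ if $y\ge y_{\tau|(i-1)}$, and $\tau_i=-1$ otherwise. Let $\tau^{(i)}$ be $\tau|i$ with its last letter reversed. Call the level $i$ **unsafe** if $\tau_iR_\tau<-\varepsilon^i/2$.

**Claim 3.1.** *There is at most one $i$ with $B_{\tau|i}>0$. A largest piece occurs among $L_\tau$, the piece $G_{\tau|i}$ for this $i$, and the pieces $G_{\tau^{(j)}}$ for the first two unsafe levels $j$, as far as these exist.*

*Proof.* The inequality $B_{\tau|i}>0$ says that $|y-y_{\tau|(i-1)}|<\varepsilon^i/2$. For $j>i$ it implies $|y-y_{\tau|(j-1)}|\ge\varepsilon^i/4>\varepsilon^j/2$. This proves the first statement.

Say that $G_\rho$ is *below* $\pi$ if $\rho$ properly extends $\pi$, and that $L_\sigma$ is below $\pi$ if $\sigma$ extends $\pi$. All values $R_\pi$ and $B_\pi$ have absolute value at most $2$. Hence

$$\text{every piece below $\pi$ differs from $L_\pi$ by at most }3\eta^{|\pi|+1}. \tag{2}$$

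Put $\theta_i=\tau_iR_{\tau|(i-1)}$, so that $L_{\tau|i}-L_{\tau^{(i)}}=2\eta^i\theta_i$. By the choice of $\tau_i$ we have $B_{\tau^{(i)}}\ge\varepsilon^n/2$. Also $\kappa\varepsilon^n/2>3\eta$. With (2) this gives the first two of the following facts.

* **(a)** $G_{\tau^{(i)}}$ is strictly larger than every piece below $\tau^{(i)}$.
* **(b)** If $\theta_i\le0$, it is also strictly larger than every piece below $\tau|i$.
* **(c)** If $\theta_i\ge\varepsilon^i/4$, then $G_{\tau^{(i)}}<L_\tau$. Indeed, $L_\tau-G_{\tau^{(i)}}\ge\eta^i(2\theta_i-3\eta-2\kappa)>0$.
* **(d)** If $B_{\tau|i}\le0$, then $G_{\tau|i}\le L_\sigma$ for some $\sigma$ of length $n$. Indeed, $G_{\tau|i}\le L_{\tau|i}$, and the next letter of a word can always be chosen so that $L$ does not decrease.

By (a), only $L_\tau$, the $G_{\tau|i}$ and the $G_{\tau^{(i)}}$ can be largest. If some $G_{\tau|i}$ with $B_{\tau|i}\le0$ is largest, then so is $L_\tau$, by (d) and (a).

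It remains to treat the $G_{\tau^{(i)}}$. Since $1\le\delta_\pi u\le2$ for every $\pi$,

$$\tfrac34\varepsilon^i\le\theta_i-\tau_iR_\tau\le3\varepsilon^i .$$

So (c) excludes every level that is not unsafe. If $i<j$ are the first two unsafe levels, then $|R_\tau|>\varepsilon^i/2>3\varepsilon^j$ and $\tau_jR_\tau<0$. Hence $\theta_j<0$, and (b) excludes all levels after $j$. □

The table contains the pieces and the vectors $w_\sigma$. The basic algorithm tests $a\in C$, finds $\tau$, and computes $R_\tau$ by one inner product. With $O(n)$ further steps it identifies the at most four pieces of Claim 3.1. It evaluates them and returns the best.

This algorithm is linear in $a$ and takes time $O(n)$. All coefficients are dyadic rationals of $O(n^7)$ bits. This proves the first part of the theorem.

For the second part, we use the objectives

$$a_\sigma(u)=(u,\ w_\sigma u,\ e),\qquad |\sigma|=n,\quad u>0 .$$

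**Claim 3.2.** *Every optimal solution of $\max\{a_\sigma(u)x:x\in P,\ x_{n+2}\le0\}$ has $x_{n+1}=\sum_i\sigma_i\eta^i$, and an optimal solution exists.*

*Proof.* Let $|z-w_\sigma u|\le\varepsilon^ne/2$, and put $a=(u,z,e)$ and $a'=(u,z,y_\sigma e)$. For $a'$ we have $\tau=\sigma$, no level is unsafe, and no $B_{\tau|i}$ is positive. By Claim 3.1, $L_\sigma$ is a largest piece at $a'$.

The last coordinate of $L_\sigma$ is zero. Thus $L_\sigma$ is feasible, and every feasible $x$ satisfies
$$ax\le a'x\le L_\sigma(a')=L_\sigma(a).$$
If $x$ is optimal for $a_\sigma(u)$, then the affine function $L_\sigma(a)-ax$ of $z$ is nonnegative near $w_\sigma u$ and vanishes there. Its slope $\sum_i\sigma_i\eta^i-x_{n+1}$ is therefore zero. □

We now choose the vectors $\delta_\pi$ so that they cannot be recovered, even approximately, from the roots of a program with few constants. Put $K=2^{4n^2}$. For $u\in\{1,\dots,K\}^n$, let $u^0=u$, and let $u^j$ be $u$ with its $j$th coordinate increased by one.

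**Claim 3.3.** *For large $n$, the vectors $\delta_\pi$ can be chosen so that the following holds. Let $1\le i,g\le n$, let $\pi^1,\dots,\pi^g$ be distinct words of length $i-1$, and let $u\in\{1,\dots,K\}^n$. Let a program with at most $7n^2$ steps and fewer than $gn$ constants compute polynomials $f_{l,s}$ in $n+1$ variables, for $1\le l\le g$ and $s=\pm1$. Suppose that, for $0\le j\le n$, the polynomial $f_{l,s}(u^j,\cdot)$ is nonzero and has a real root $\zeta_{l,s,j}$. Then the vector with coordinates*

$$\frac{(\zeta_{l,+,j}-\zeta_{l,-,j})-(\zeta_{l,+,0}-\zeta_{l,-,0})}{2\varepsilon^i}\qquad(1\le l\le g,\ 1\le j\le n) \tag{3}$$

*is at distance more than $1/\Gamma$ from $(\delta_{\pi^1},\dots,\delta_{\pi^g})$ in the maximum norm.*

*Proof.* Choose the $\delta_\pi$ independently and uniformly from $\Lambda^n$. Fix $i$, $g$, the words, $u$, and the program with its outputs, but not the values of its constants. There are $2^{O(n^3)}$ such choices.

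Put $N=gn$. Let $Y\subseteq\mathbb R^N$ be the set of all vectors (3) obtained from any values of the constants and any roots as in the claim. The set $Y$ does not depend on the $\delta_\pi$. For fixed constants there are finitely many choices of roots. So $Y$ is semialgebraic of dimension less than $N$, and it has measure zero.

A univariate polynomial $f$ is nonzero exactly when $f(\omega)\omega'=1$ has a solution. Introduce variables for the constants, the roots, these witnesses $\omega,\omega'$, and the steps of all the required evaluations of the program. Then $Y$ is a linear image of the solution set of a system of equations of degree at most two in $O(n^4)$ variables. By Theorem 2.1, the intersection of $Y$ with any affine subspace has at most $\beta=2^{O(n^4)}$ components.

Cover $[0,3]^N$ by a grid of closed cubes of side $1/\Gamma$, with at most $4\Gamma$ hyperplanes in each direction. Shift the grid so that no vertex lies in $Y$.

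For a cube that meets $Y$, take a face $F$ of least dimension that meets $Y$. It has positive dimension, and its relative boundary misses $Y$. So its relative interior contains a whole component of $Y\cap\operatorname{aff}F$. Each flat of the grid is therefore the affine hull of at most $\beta$ such faces.

The grid has at most $2^N(4\Gamma)^{N-1}$ flats of positive dimension. A face belongs to at most $2^N$ cubes, and a cube is within distance $1/\Gamma$ of at most $4^N$ points of $\Lambda^N$. Hence a uniform point of $\Lambda^N$ is within $1/\Gamma$ of $Y$ with probability at most
$$64^N\beta/\Gamma=2^{O(n^4)-n^5}.$$
Summing over the $2^{O(n^3)}$ choices gives less than one. □

*Proof of the second part of Theorem 1.2.* Take a randomized tree for the problem. Extend each leaf by a subtree of depth $O(n)$ that reads the letters of $\sigma$ from $x_{n+1}=\sum_i\sigma_i\eta^i$ by successive sign tests. We may assume that the extended tree has depth $D\le n^2$.

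First we choose $u\in\{1,\dots,K\}^n$ so that

$$\operatorname{sign}p_v(a_\sigma(u^j))=\operatorname{sign}p_v(a_\sigma(u))\quad\text{for all tests $v$ and all }\sigma,j. \tag{4}$$

For fixed $v,\sigma,j$, the polynomial $u\mapsto p_v(a_\sigma(u))$ has degree at most $2^{D+1}$. On a line in direction $j$, at most $2^{D+2}$ of the unit steps can change its sign. So a uniform $u$ violates (4) with probability at most $3^D2^nn\,2^{D+2}/K<1$, and a suitable $u$ exists.

Next fix the coin tosses so that at least two thirds of the inputs $a_\sigma=a_\sigma(u)$ are answered correctly. By Claim 3.2, these inputs reach different leaves of the extended tree.

We verify (1) with $H=n$. Let $\pi$ be a split word of length $i$. Then $p_{v(\pi)}$ has different signs at $a_\sigma(u)$ and $a_{\sigma'}(u)$ for two extensions $\sigma,\sigma'$ of $\pi$. By (4), the same is true at every $u^j$.

Substitute $y=e$ into $p_{v(\pi)}$ and regard it as a polynomial in $z$. At each $u^j$ it is nonzero and has a root $\zeta$ between $w_\sigma u^j$ and $w_{\sigma'}u^j$, endpoints included. Thus

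$$|\zeta-w_\pi u^j|\le4nK\varepsilon^{i+1}. \tag{5}$$

Fix $\rho$ and put $i=|\rho|+r$. Let $\pi^1,\dots,\pi^g$ be the words both of whose one-letter extensions lie in $S(\rho)$. Then
$$|S(\rho)|-2^{r-1}\le g\le2^{r-1}\le n.$$

Suppose that $U(\rho)<gn$. Then the $2g$ test polynomials of these extensions are computed by a program with fewer than $gn$ constants and at most $n+4gn+2g\le7n^2$ steps. Take the roots given by (5). Since $w_{\pi^l+}-w_{\pi^l-}=2\varepsilon^i\delta_{\pi^l}$, the vector (3) is within $8nK\varepsilon\le1/\Gamma$ of $(\delta_{\pi^1},\dots,\delta_{\pi^g})$. This contradicts Claim 3.3.

So $U(\rho)\ge gn$, and (1) holds. Lemma 2.2 gives $D\ge n(n-r-2)/26$. The original tree has depth at least $D-O(n)$, which exceeds $n^2/30$ for large $n$. □

## 4 An explicit family of polygons

We now prove Theorem 1.3. Let $h\ge m$ be large integers and $r=\lceil\log_2m\rceil$. The parameters are a vector $t\in[1,2]^{2^r}$, indexed by the words of length $r$, and numbers $\varepsilon_1,\dots,\varepsilon_m$ with

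$$0<\varepsilon_1\le\tfrac14,\qquad0<\varepsilon_{i+1}\le\tfrac14\varepsilon_i. \tag{6}$$

Let $t[\pi]$ be the coordinate of $t$ indexed by the last $r$ letters of $\pi$. Shorter words are padded on the left with $+1$. Put $z_\pi=3$ for the empty word, and

$$z_{\pi s}=z_\pi+s\,\varepsilon_{|\pi s|}\,t[\pi s].$$

All these numbers lie in $(2,4)$. Those belonging to extensions of $\pi+$ exceed $z_\pi$, and those belonging to extensions of $\pi-$ are below it. So the $z_\sigma$ with $|\sigma|=m$ increase in lexicographic order.

Let $\Phi$ be the $h$-fold iterate of $z\mapsto z^2-2$. Both $\Phi$ and $\Phi'$ can be evaluated in $O(h)$ steps. Since $\Phi(2\cos\alpha)=2\cos(2^h\alpha)$, the polynomial $\Phi'$ has $2^h-1$ simple real roots, all in $(-2,2)$. By Rolle's theorem, $\Phi''>0$ on $[2,4]$. Define

$$\gamma(z)=\bigl(\Phi(z)-z\Phi'(z),\ \Phi'(z)\bigr),\qquad P=\operatorname{conv}\{\gamma(z_\sigma):|\sigma|=m\}.$$

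**Claim 4.1.** *An algorithm linear in $a$ solves $\max\{ax:x\in P\}$ in time $O(h)$ with $O(m)$ comparisons.*

*Proof.* The derivative of $a\gamma(z)$ is $\Phi''(z)(a_2-a_1z)$. If $a_1\le0$, the maximum is attained at the first or the last word.

If $a_1>0$, then on $[2,4]$ the function increases for $z<a_2/a_1$ and decreases for $z>a_2/a_1$. Build a word $\tau$ by taking $\tau_i=+1$ exactly when $a_2\ge a_1z_{\tau|(i-1)}$. Then $z_\sigma<a_2/a_1$ for every $\sigma$ before $\tau$, and $z_\sigma>a_2/a_1$ for every $\sigma$ after it. It therefore suffices to evaluate $\gamma$ for $\tau$ and its lexicographic neighbours. Each $z_\sigma$ takes $O(m)$ steps, since the index of $t[\pi]$ is updated in constant time per letter. □

The number $(1,y)\gamma(z)$ is the value at $y$ of the tangent to $\Phi$ at $z$. If $\sigma'$ is the successor of $\sigma$, the tangents at $z_\sigma$ and $z_{\sigma'}$ cross at an abscissa $\xi_\sigma\in(z_\sigma,z_{\sigma'})$. Hence, for $\Phi'(z_\sigma)\le b\le\Phi'(z_{\sigma'})$, the optimum in Theorem 1.3 is

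$$V_\sigma=(1,4)\gamma(z_\sigma)+(4-\xi_\sigma)\bigl(b-\Phi'(z_\sigma)\bigr).$$

For the last word this holds with $\xi_\sigma=4$ and all $b\ge\Phi'(z_\sigma)$. The $V_\sigma$ are rational functions of $(t,\varepsilon,b)$ over $\mathbb Q$. They are pairwise different, because their slopes in $b$ differ.

Take a randomized tree that computes the optimum. Let $\mathbb F$ be the field generated by its constants. Fix $t\in[1,2]^{2^r}$ with coordinates algebraically independent over $\mathbb F$. With one more number $\varepsilon_{m+1}>0$, we use the inputs

$$a_\sigma=\bigl(t,\ \varepsilon_1,\dots,\varepsilon_m,\ b_\sigma\bigr),\qquad b_\sigma=\Phi'(z_\sigma)+\varepsilon_{m+1}.$$

The **dominant** monomial of a nonzero polynomial in the $\varepsilon_i$ is the one with the least exponent of the last variable. Ties are broken by the preceding variable, and so on.

Choose $\varepsilon_1,\dots,\varepsilon_{m+1}$ successively, each small enough in terms of the earlier ones. We can arrange the following.

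* Each of the finitely many $p_v(a_\sigma)$ that is nonzero as a polynomial in the $\varepsilon_i$ has the sign of its dominant term.
* Condition (6) holds, and the optimum at $a_\sigma$ is $V_\sigma$.
* The $\varepsilon_i$ are algebraically independent over $\mathbb F(t)$.

The coordinates of each $a_\sigma$ are then algebraically independent over $\mathbb F$. So a leaf that answers $a_\sigma$ correctly outputs the rational function $V_\sigma$. Fix the coin tosses so that at least two thirds of the $a_\sigma$ are answered correctly. These inputs reach different leaves.

**Claim 4.2.** *Inequality (1) holds with $H=(h-13)/7$.*

*Proof.* Fix $\rho$, and put $i=|\rho|+r$, $S=S(\rho)$ and $U=U(\rho)$. We may assume $|S|>2^{r-1}$.

For a nonzero polynomial $p$ in the input variables, regard $p$ as a polynomial in $\varepsilon_{i+1},\dots,\varepsilon_m$. Let $\hat p(t,\varepsilon_1,\dots,\varepsilon_i,b)$ be the coefficient of its dominant monomial. The map $p\mapsto\hat p$ is multiplicative.

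Let $\pi\in S$ and $p=p_{v(\pi)}$, which is nonzero because $\pi$ is split. For every extension $\sigma$ of $\pi$, the polynomial $b_\sigma$ is congruent to $\Phi'(z_\pi)$ modulo $\varepsilon_{i+1},\dots,\varepsilon_{m+1}$. Consider

$$\hat p\bigl(t,\varepsilon_1,\dots,\varepsilon_i,\Phi'(z_\pi)\bigr). \tag{7}$$

If this were a nonzero polynomial in $\varepsilon_1,\dots,\varepsilon_i$, then $p(a_\sigma)$ would have the same dominant term for all these $\sigma$. It would then have the same sign for all of them, although $\pi$ is split. Thus (7) is zero. By the choice of $t$, it is also zero when $t$ is regarded as a vector of variables.

Put $\Pi=\prod_{\pi\in S}p_{v(\pi)}$. It is computed by a program with at most $4U+2|S|$ steps. We have shown that the nonzero polynomial $\hat\Pi$ vanishes whenever $b=\Phi'(z_\pi)$ for some $\pi\in S$. This comes from polynomial identities, so we may now give the variables new values, valid as inputs or not.

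Choose $b,\varepsilon_1,\dots,\varepsilon_{i-1}$ near $0$ and $\varepsilon_i$ near $1$, keeping $\hat\Pi$ nonzero as a polynomial in $t$. The equation $\Phi'(z)=b$ still has $2^h-1$ real solutions.

The $2^r$ extensions $\pi$ of $\rho$ of length $i$ have different suffixes of length $r$. Hence $t\mapsto(z_\pi)_\pi$ is an invertible affine map, being close to $t\mapsto(3\pm t[\pi])_\pi$. Use the $z_\pi$ as coordinates, and fix those with $\pi\notin S$ so that $\hat\Pi$ stays nonzero. This leaves an affine space $A$ of dimension $|S|$.

In each coordinate direction of $A$, the polynomial $\hat\Pi$ vanishes on $2^h-1$ parallel hyperplanes. These bound $(2^h-2)^{|S|}$ boxes. In each box choose a point where $\hat\Pi\neq0$, and let $2\theta$ be the least value of $|\hat\Pi|$ at these points.

Let $\mu$ be the dominant monomial of $\Pi$ in $\varepsilon_{i+1},\dots,\varepsilon_m$. Give these variables positive values that decrease fast enough to make $|\Pi/\mu-\hat\Pi|<\theta$ on all the closed boxes. Then the set

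$$W=\{t\in A:\ \Pi^2>\theta^2\mu^2\}$$

contains the chosen points and misses the boundaries of the boxes. So it has at least $(2^h-2)^{|S|}\ge2^{(h-1)|S|}$ components.

On the other hand, $W$ is a projection of the solution set of a system of equations of degree at most two. Take the variables $t$, the equations of $A$, and one variable and one equation for each step of the program. Add three variables with the equations
$$\omega_1=\Pi^2-\theta^2\mu^2,\qquad \omega_1\omega_2=1,\qquad \omega_2=\omega_3^2 .$$
There are at most $2^r+4U+2|S|+3\le4U+7|S|$ variables. Theorem 2.1 gives
$$(h-1)|S|\le(4U+7|S|)\log_23\le7U+12|S|.$$
Thus $U\ge(h-13)|S|/7$. □

By Lemma 2.2, the tree has depth at least $(h-13)(m-r-2)/182$. Take $m=\lfloor q/c\rfloor$ and $h=\lfloor T/c\rfloor$, with a constant $c$ large enough for Claim 4.1 to give at most $T$ steps and $q$ comparisons. There are fewer than $3m$ parameters, and the depth is $\Omega(Tq)$. This proves Theorem 1.3. □

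Finally, suppose that the required output is an optimal Lagrange multiplier $\lambda$ of the additional constraint. Both proofs used the output only to show that correctly answered inputs reach different leaves.

In this section $\lambda=4-\xi_\sigma$, and these rational functions are pairwise different. In Section 3, optimality of $\lambda$ means that $(u,w_\sigma u,e-\lambda)$ lies in $C$ and has $L_\sigma$ as a largest piece. By fact (a), the word $\tau$ read from this objective is $\sigma$, and it is found in $O(n)$ steps. Hence the bounds $\Omega(Tq)$ and $\Omega(n^2)$ hold for the additional variable of the dual program as well.
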